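# Strong Byzantine Resilience in Two Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a gradient aggregation rule (GAR) protect every coordinate of the gradient in two orthonormal bases at once? We show that in general it cannot. Consider $n$ workers, $f\ge1$ of them Byzantine, with $m=n-2f\ge1$. Correct gradients are i.i.d. in $\mathbb R^d$, with variance at most $1$ along each vector of both bases. In either basis alone, the median has an expected error per coordinate that is bounded independently of $d$. We construct a pair of bases in which, for fixed $n$ and $f$, every GAR has an error polynomial in $d$, even if $f=1$. When $f$ is a constant fraction of $n$, the optimal error for the worst pair is $d^{\Theta(1/n)}$, so $\Theta(\log d)$ workers are necessary and sufficient for a dimension-free guarantee. The threshold is the same for sub-Gaussian gradients.

The answer depends on the pair. For the canonical and Walsh–Hadamard bases and $n\le3f$, the optimal error is $d^{1/(4m)}$ up to a factor $\sqrt{\log d}$. For a uniformly random second basis, it is $O(1)$.

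## I. Introduction

In distributed stochastic gradient descent, a server combines the gradient estimates of $n$ workers, $f$ of which may be Byzantine. Rules such as Krum [1] control the Euclidean error of the result. In dimension $d$, this leaves an attacker about $\sqrt d$ times the noise of one coordinate, all of which can be spent on a single coordinate [2]. El-Mhamdi, Guerraoui and Rouault [3] defined *strong Byzantine resilience* to exclude this leeway: in each coordinate, the expected error must be of the order of the noise. The requirement motivated Bulyan [2] and multi-Bulyan [3], and the coordinate-wise median [4] meets it.

The definition refers to a basis, and a training system may use more than one. Gradients are quantized after a Hadamard rotation [5], and some optimizers rescale them in a rotated basis [6]. The median can be taken in whichever basis we like. We ask whether two such guarantees can be combined: *if the noise is small in every coordinate of two bases, can one output be accurate in every coordinate of both?* Without Byzantine workers, averaging achieves this.

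Two lines of work come close. The first concerns validity in vector agreement. Staying in the convex hull of the correct inputs requires $n>(d+1)f$ [7], [8], whereas staying in their bounding box has no such cost [9]. Xiang and Vaidya [10] showed that the bound $n>(d+1)f$ persists if only two-coordinate projections are constrained, or if a fixed additive slack is allowed. See [11] for other relaxations. These impossibility proofs use worst-case inputs and do not exclude an error comparable to the spread of the correct values. Strong resilience permits such an error.

The second concerns robust mean estimation in general norms [12], [13] and the Euclidean sensitivity of estimators [14]. There, the maximum over directions is taken *inside* the expectation or probability. The resulting estimation error grows with $d$ already for one basis and no attacker. In strong resilience the maximum is *outside*, so lower bounds of that kind do not apply. To our knowledge, no earlier result separates two bases from one.

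We prove such a separation for all $n>2f\ge2$. Let $m=n-2f$ and $b=\lceil n/f\rceil-1$. The table gives the best possible expected error in the worst coordinate. Constants depend only on $n/f$, and the lower bounds assume $n\le c\log d$.

| Protected directions | Lower bound | Upper bound |
|---|---|---|
| One basis (known) | | $1$ |
| Canonical and uniformly random bases | | $1$ |
| Canonical and Walsh–Hadamard bases, $n\le3f$ | $d^{1/(4m)}/\sqrt{\log d}$ | $d^{1/(4m)}$ |
| Worst pair of bases | $d^{1/(2bm)}/\sqrt{\log d}$ | $d^{1/(2m)}$ |
| Worst pair, sub-Gaussian coordinates | $\sqrt{(\log d)/n}$ | $\sqrt{(\log d)/n}$ |

The attack exploits coincidences. In high dimension, there are coordinates on which $m$ correct workers happen to be far from the true gradient together. With one basis, the damage stays on those coordinates, and any given coordinate is rarely among them. With two bases, the attacker can complete such a coincidence into a set of inputs for which no output is accurate everywhere it should be. The attacker can also choose the completion so that the conflict involves a prescribed coordinate.

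**Paper organization.** Section II gives the model and defines a rule that we call SlabFit. Section III bounds its leeway. Section IV proves the lower bounds. Section V discusses consequences and the questions that remain open.

## II. Background

### A. Model

We study one aggregation step, with $n>2f\ge2$ and $m,b$ as above. Note that $b\ge2$.

In an *execution*, a set of $f$ workers, fixed in advance, is Byzantine. The other workers send independent copies of a random vector $G\in\mathbb R^d$ with mean $g$. As in [1], [3], the Byzantine workers send arbitrary random vectors, which may depend on the correct ones. We write $X_w$ for the vector sent by worker $w$.

A GAR is a measurable function $F$ of $X=(X_1,\dots,X_n)$ and, possibly, of private coins. It is given neither the law of $G$ nor the Byzantine set.

We fix $\varepsilon>0$ with $2+\varepsilon\le n/f\le1/\varepsilon$. The letters $c$ and $C$ denote positive constants that depend only on $\varepsilon$ and may change between occurrences. In particular, $b$, $f/m$ and $n/m$ are at most $C$.

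### B. Byzantine Resilience in Several Directions

Let $U$ be a finite family of unit vectors that spans $\mathbb R^d$. An execution is *$U$-admissible* if
$$\mathbb E\langle u,G-g\rangle^2\le1\qquad\text{for all }u\in U.$$
It is *$U$-sub-Gaussian* if $\mathbb E\exp(\langle u,G-g\rangle^2)\le2$ for all $u\in U$, which implies admissibility. For noise of scale $\sigma$, all our bounds are multiplied by $\sigma$.

**Definition 1 (Leeway).** The leeway of $F$ on $U$ is
$$L(F,U)=\sup\ \max_{u\in U}\ \mathbb E\,|\langle u,F(X)-g\rangle|,$$
where the supremum is over $U$-admissible executions. We set $L(U)=\inf_FL(F,U)$. The quantity $L_{\rm sg}$ is defined in the same way with $U$-sub-Gaussian executions.

Take $U$ to be the canonical basis and $\sigma=1/\sqrt d$, so that the total variance is at most $1$. Since $\mathbb E|G_i-g_i|\le\sigma$, the requirement $\mathbb E|F_i-G_i|=O(1/\sqrt d)$ of [3, Definition 2] then says exactly that $L(F,U)=O(1)$.

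A *dependency* of $U$ is a vector $\lambda\in\mathbb R^U$ with $\sum_u\lambda_uu=0$.

**Definition 2 (Redundancy).** We set
$$\rho(U)=|U|\cdot\max_\lambda\frac{\|\lambda\|_2^2}{\|\lambda\|_1^2},$$
where the maximum is over nonzero dependencies. If there are none, we set $\rho(U)=1$.

Thus $1\le\rho(U)\le|U|$, and $\rho(U)$ is large when some dependency involves few directions.

### C. Algorithm

**Algorithm 1: SlabFit**, with an integer parameter $a\in[\frac{m+1}2,m]$.

1. For each $u\in U$, sort the numbers $\langle u,X_w\rangle$ as $y_{(1)}\le\dots\le y_{(n)}$ and set $I_u=[y_{(n-f-a+1)},\,y_{(f+a)}]$.
2. Compute $\tau=\min_{y\in\mathbb R^d}\max_{u\in U}\operatorname{dist}(\langle u,y\rangle,I_u)$.
3. Return the minimizer $y$ of smallest Euclidean norm.

The intervals are nonempty because $2a\ge m+1$. Step 2 is a linear program.

The ingredients are standard. For $a=m$, the intervals are the sides of the locally trusted box of [9]. Inflating constraints until they intersect appears in [10], [12], [13]. What we add is an analysis through the dependencies of $U$.

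## III. SlabFit: Upper Bounds on the Leeway

**Theorem 1 (Leeway of SlabFit).** *With a suitable parameter $a$, SlabFit achieves the following bounds.*

**(i)** *For every $U$, $\ L(U)\le5\sqrt{n/m}\ \rho(U)^{1/(2m)}$.*

**(ii)** *If $U$ consists of two orthonormal bases $(u_i)$ and $(v_j)$, and $\mu=\max_{i,j}|\langle u_i,v_j\rangle|$, then*
$$L(U)\le5\sqrt{n/m}\,(\mu d)^{1/(2m)}.$$

**(iii)** *If $U$ consists of the canonical basis and a Haar-random orthonormal basis, then $L(U)=O(\sqrt{n/m})$ with probability $1-e^{-\Omega(d)}$. The implied constants are absolute.*

**(iv)** *For every $U$, $\ L_{\rm sg}(U)\le C\sqrt{1+(\log|U|)/n}$.*

In (ii) we always have $\mu\le1$. For the canonical and Walsh–Hadamard bases, $\mu=d^{-1/2}$.

*Proof.* **Proof of (i).** Fix $u\in U$. For a correct worker $w$, put $z_w=\langle u,X_w-g\rangle$.

At least $n-f-a+1$ of the sorted values lie at or above the upper end of $I_u$, and at least $m-a+1$ of these are correct. The same holds at or below the lower end. Hence every point of $I_u$ is within $(\sum_wz_w^2/(m-a+1))^{1/2}$ of $\langle u,g\rangle$, and
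$$\mathbb E|\langle u,F-g\rangle|\le\sqrt{\frac n{m-a+1}}+\mathbb E\tau.\tag{1}$$

Let $\xi_u=\operatorname{dist}(\langle u,g\rangle,I_u)$. At least $f+a$ values lie at or above the lower end of $I_u$, and at least $f+a$ lie at or below the upper end. So at least $a$ correct workers have $|z_w|\ge\xi_u$. Summing over the sets $A$ of $a$ correct workers and using independence,
$$\mathbb E\,\xi_u^{2a}\le\sum_A\mathbb E\prod_{w\in A}z_w^2\le\binom na.\tag{2}$$

Let $V=\{(\langle u,y\rangle)_{u\in U}:y\in\mathbb R^d\}$. Its orthogonal complement is the space of dependencies. Let $e_u$ be the signed displacement from $\langle u,g\rangle$ to the nearest point of $I_u$, so that $|e_u|=\xi_u$. By the duality of $\ell_\infty$ and $\ell_1$,
$$\tau\le\operatorname{dist}_\infty(e,V)=\max_{\lambda\in V^\perp,\ \|\lambda\|_1\le1}\langle\lambda,e\rangle.$$
For a dependency with $\|\lambda\|_1=1$, the inequalities of Jensen and Cauchy–Schwarz give
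$$\Big(\sum_u|\lambda_u|\xi_u\Big)^{2a}\le\Big(\sum_u|\lambda_u|\xi_u^a\Big)^2\le\frac{\rho(U)}{|U|}\sum_u\xi_u^{2a}.$$
Together with (2), this yields
$$\mathbb E\tau\le\Big(\rho(U)\binom na\Big)^{1/(2a)}\le\sqrt{2en/m}\ \rho(U)^{1/(2a)}.\tag{3}$$

It remains to choose $a$. Let $r=\rho(U)^{1/(2m)}\ge1$, $h=\lfloor(m-1)/(2r^2)\rfloor$ and $a=m-h$. Then $h+1\ge m/(4r^2)$, so the first term of (1) is at most $2r\sqrt{n/m}$. Also $h/a\le r^{-2}$, so
$$\rho(U)^{1/(2a)}=r^{1+h/a}\le e^{1/(2e)}\,r.$$
The claim follows from $2+\sqrt{2e}\,e^{1/(2e)}<5$.

**Proof of (ii).** A dependency is a pair $\lambda=(\alpha,\beta)$ with $\sum_i\alpha_iu_i=-\sum_j\beta_jv_j$. Call this common vector $y$. Then $\|\lambda\|_2^2=2\|y\|_2^2$. As in the uncertainty principle of Elad and Bruckstein [15],
$$\|y\|_2^2=-\sum_{i,j}\alpha_i\beta_j\langle u_i,v_j\rangle\le\mu\|\alpha\|_1\|\beta\|_1\le\frac\mu4\|\lambda\|_1^2.$$
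Hence $\rho(U)\le\mu d$, and (i) applies.

**Proof of (iii).** We use Kashin's theorem [16], [17]: there is an absolute constant $c_0>0$ such that, with probability $1-e^{-\Omega(d)}$, a Haar-random orthogonal matrix $O$ satisfies
$$\|y\|_1+\|O^{\top}y\|_1\ge c_0\sqrt d\,\|y\|_2\qquad\text{for all }y\in\mathbb R^d.$$
In the notation of (ii), the left side is $\|\lambda\|_1$. Hence $\rho(U)\le4/c_0^2$.

**Proof of (iv).** Take $a=\lceil(m+1)/2\rceil$, so that the first term of (1) is at most $\sqrt{2n/m}$. The argument for (2) gives $\mathbb E\exp(a\xi_u^2)\le\binom na2^a\le4^n$. Trying $y=g$ in Step 2 shows that $\tau\le\max_u\xi_u$. By Jensen's inequality, $\mathbb E\tau^2\le\log(4^n|U|)/a$. ∎

## IV. Two Bases: Lower Bounds on the Leeway

**Theorem 2 (Leeway of an arbitrary GAR).** *Let $T=d^{1/(2bm)}$ and assume $T\ge C$.*

**(i)** *There is an explicit family $U$, consisting of two orthonormal bases of $\mathbb R^d$, such that*
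$$L(U)\ge\frac{c\,T}{\sqrt{\log T}}\qquad\text{and}\qquad L_{\rm sg}(U)\ge c\sqrt{\log T}.$$

**(ii)** *If $n\le3f$ and $\log_2d$ is an odd integer, these bounds hold for the canonical and Walsh–Hadamard bases. In this case $T=d^{1/(4m)}$.*

*Proof.* We need three lemmas. Lemma 1 builds $b$ bases and $b+1$ points that put incompatible demands on the output, together with symmetries that move one demand while fixing the differences between the correct points. Lemma 2 makes this configuration occur in i.i.d. data. Lemma 3 passes from $b$ bases to two.

**The bases.** Put $k=b-1$. Let $M\ge2$ be a power of two, let $\Gamma=\mathbb F_2^{\log_2M}$, and write $\chi_s(x)=(-1)^{s\cdot x}$ for $s,x\in\Gamma$. We work with real functions of
$$(\ell,x)=(\ell_1,\dots,\ell_k;\ x_0,\dots,x_k)\in\mathbb F_2^k\times\Gamma^{k+1}.$$
With the standard inner product, they form a Euclidean space of dimension $D=2^kM^b$. We use the following $b$ orthonormal bases, each a partial Walsh–Hadamard transform.

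- A vector of $\mathcal B_0$ is specified by $s\in\Gamma$ and by values of all variables except $x_0$. It equals $\chi_s(x_0)/\sqrt M$ where those variables take those values, and $0$ elsewhere.
- For $1\le j\le k$, a vector of $\mathcal B_j$ is specified by $s\in\Gamma$, $\theta\in\mathbb F_2$ and values of all variables except $\ell_j$ and $x_j$. It equals $(-1)^{\theta\ell_j}\chi_s(x_j)/\sqrt{2M}$ where those variables take those values, and $0$ elsewhere.

We call $s$ the *frequency* of the vector. Let $W=\mathcal B_0\cup\dots\cup\mathcal B_k$, so that $|W|=bD$. Let $\mathcal G$ be the finite group of orthogonal maps that act on each $\mathcal B_j$ as a signed permutation.

**The points.** Reading $\ell_j$ as a number in $\{0,1\}$, define the affinely independent functions
$$p_0=\frac1{\sqrt M},\qquad p_j=\frac{\ell_j}{\sqrt M}\quad(1\le j\le k),\qquad p_b=0.$$
They are sparse in all $b$ bases, like the Dirac combs of Donoho and Stark [18].

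**The directions.** Let $\ell^{(i)}$ consist of $i$ ones followed by $k-i$ zeros. We define sets $A_0,\dots,A_b\subset W$.

- $A_0$ consists of the vectors of $\mathcal B_0$ with $\ell=\ell^{(0)}$.
- $A_b$ consists of the vectors of $\mathcal B_0$ with $\ell=\ell^{(k)}$.
- For $1\le i\le k$, $A_i$ consists of the vectors of $\mathcal B_i$ with $\theta=1$ whose fixed bits agree with $\ell^{(i)}$.

Let $S_i$ be the set of vectors of frequency $0$ in $A_i$. Then $|A_i|=M^b$ and $|S_i|=M^k$. Finally, put $j_0=1$ and $j_i=0$ for $i\ge1$, so that $j_i\ne i$.

**Lemma 1.**

**(a)** *For every $y\in\mathbb R^D$,*
$$\sum_{i=0}^b\frac1{M^k}\sum_{v\in S_i}|\langle v,y-p_{j_i}\rangle|\ge\frac1{\sqrt2}.$$

**(b)** *There are maps $\Phi_{i,s}\in\mathcal G$, for $0\le i\le b$ and $s\in\Gamma$, such that $\Phi_{i,s}$ fixes $p_j-p_{j'}$ whenever $j,j'\ne i$, and $(s,v)\mapsto\Phi_{i,s}v$ is a bijection from $\Gamma\times S_i$ to $A_i$.*

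**(c)** *Fix $u\in W$. For all $\gamma\in\mathcal G$ and all $j,j'$, we have $|\langle u,\gamma(p_j-p_{j'})\rangle|\le\sqrt2$. If $\gamma$ is uniform in $\mathcal G$, these inner products all vanish with probability at least $1-1/M$.*

*Proof.* (a) This is a chain argument in the spirit of [10, Theorem 3]. Let $\bar y(\ell)$ be $\sqrt M$ times the average of $y(\ell,x)$ over $x$. Let $\Delta_i$ be the average of $\langle v,y-p_{j_i}\rangle$ over $v\in S_i$.

Every $p_j$ with $j\ne0$ vanishes at $\ell^{(0)}$. Every $p_j$ with $j\ne b$ equals $1/\sqrt M$ at $\ell^{(k)}$. For $1\le i\le k$, no $p_j$ with $j\neq i$ depends on $\ell_i$. Therefore
$$\Delta_0=\bar y(\ell^{(0)}),\qquad\Delta_b=\bar y(\ell^{(k)})-1,\qquad\Delta_i=\frac{\bar y(\ell^{(i-1)})-\bar y(\ell^{(i)})}{\sqrt2}\quad(1\le i\le k).$$
Telescoping gives $\Delta_0-\Delta_b-\sqrt2\sum_{i=1}^k\Delta_i=1$, which implies (a).

(b) Define the maps as follows.

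- $\Phi_{0,s}$ multiplies a function by $\chi_s(x_0)$ where $\ell=\ell^{(0)}$, and leaves it unchanged elsewhere.
- $\Phi_{b,s}$ does the same where $\ell=\ell^{(k)}$.
- For $1\le i\le k$, $\Phi_{i,s}$ substitutes $\ell_i+s\cdot x_i$ for $\ell_i$.

The three facts about the $p_j$ listed in (a) show that these maps fix the required differences.

Let $i\in\{0,b\}$. On $\mathcal B_0$, the map $\Phi_{i,s}$ adds $s$ to the frequency of the vectors in $A_i$ and fixes the others. On the support of a vector of $\mathcal B_j$ with $j\ge1$, it multiplies by a $\pm1$-valued function of the single bit $\ell_j$. Such a function is $\pm1$ or $\pm(-1)^{\ell_j}$, so the image lies in $\pm\mathcal B_j$.

Let $1\le i\le k$. On $\mathcal B_i$, the map $\Phi_{i,s}$ adds $\theta s$ to the frequency. A vector of any other basis has fixed values of $\ell_i$ and $x_i$, and the map only changes its value of $\ell_i$.

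In both cases $\Phi_{i,s}\in\mathcal G$, and it acts on $A_i$ by adding $s$ to the frequency. This gives the bijection.

(c) The function $p_j-p_{j'}$ does not depend on $x$ and is bounded by $1/\sqrt M$ in absolute value. Its inner product with a vector of $W$ is thus $0$ at nonzero frequency, and at most $\sqrt2$ in absolute value at frequency $0$.

Multiplication by $\chi_s(x_0+\dots+x_k)$ belongs to $\mathcal G$ and adds $s$ to every frequency. So, for uniform $\gamma$, the vector $\gamma^{-1}u\in\pm W$ has a uniform frequency. ∎

**Lemma 2.** *If $T_0=M^{1/(2m)}\ge C$, then $L(W)\ge cT_0/\sqrt{\log T_0}$ and $L_{\rm sg}(W)\ge c\sqrt{\log T_0}$.*

*Proof.* Fix a GAR $F$. The integers $K,\Lambda$ and the amplitude $t>0$ are chosen in Step 5.

*Step 1: the Byzantine sets.* Split the workers into groups $Q_0,\dots,Q_b$. The first $b$ groups have size $f$, and $Q_b$ has size $n-bf\in[1,f]$. Let $q(w)$ be the index of the group of $w$.

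Put $B_i=Q_i$ for $i<b$. Let $B_b$ be $Q_b$ completed to size $f$ with workers of $Q_1$. For every $i$, the complement of $B_i$ consists of the $f$ workers of $Q_{j_i}$ and of $m$ workers with $q(w)\notin\{i,j_i\}$.

*Step 2: the noise.* Draw $K$ independent *sites*. A site is a uniform pair $(i,\gamma)\in\{0,\dots,b\}\times\mathcal G$, and we call $i$ its *type*.

Given the sites, draw independent vectors $\zeta_{w\kappa}$ for all $n$ workers $w$ and all sites $\kappa$. If site $\kappa$ is $(i,\gamma)$, then $\zeta_{w\kappa}=0$ with probability $1-\delta$. Otherwise $\zeta_{w\kappa}$ is uniform among the $2k$ distinct vectors
$$\pm t\,\gamma(p_j-p_{j_i}),\qquad j\notin\{i,j_i\}.$$
A correct worker $w$ sends $g+\sum_\kappa\zeta_{w\kappa}$. Given the sites and $g$, these vectors are i.i.d. with mean $g$.

Call a site $\kappa=(i,\gamma)$ *aligned* if
$$\zeta_{w\kappa}=t\,\gamma(p_{q(w)}-p_{j_i})\qquad\text{for all }w\notin B_i.$$
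By Step 1, this has probability $(1-\delta)^f(\delta/2k)^m$ whatever the value of $(i,\gamma)$. We choose $\delta$ so that this probability equals $1/K$. By continuity, this can be done with
$$\delta\le2k\,2^{f/m}K^{-1/m},\tag{4}$$
provided the right side is at most $1/2$. Exactly one site is then aligned with probability $(1-1/K)^{K-1}\ge1/e$.

*Step 3: the attacks.* For $0\le i\le b$, experiment $i$ is as follows. Draw independently the sites, a mean $g\sim\mathcal N(0,\nu^2I)$ and a uniform target $u\in W$. The Byzantine set is $B_i$.

Let $\mathcal A_i$ be the event that exactly one site is aligned, that its type is $i$, and that its group element $\gamma$ satisfies $\gamma^{-1}u\in\pm A_i$. Since $|A_i|/|W|=1/(b2^k)$, this event has probability
$$\alpha=\frac{(1-1/K)^{K-1}}{(b+1)\,b\,2^k}\ge c,$$
which does not depend on $i$. Outside $\mathcal A_i$, the Byzantine workers send $0$.

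On $\mathcal A_i$, Lemma 1(b) gives a unique $(s,v)\in\Gamma\times S_i$ with $\gamma^{-1}u=\pm\Phi_{i,s}v$. Put $\gamma'=\gamma\Phi_{i,s}$, so that $u=\pm\gamma'v$. Let $\beta_w$ be the sum of $\zeta_{w\kappa}$ over the $K-1$ sites that are not aligned. Each Byzantine worker $w$ sends
$$X_w=g+t\,\gamma'(p_{q(w)}-p_{j_i})+\beta_w.\tag{5}$$
Equation (5) also holds for every correct worker $w$. Indeed $q(w)\ne i$, so $\Phi_{i,s}$ fixes $p_{q(w)}-p_{j_i}$.

*Step 4: the attacks look alike.* Condition on $\mathcal A_i$. Alignment is independent of the value of a site, and for each $\gamma$ the vector $\gamma^{-1}u$ is uniform in $W$ up to sign. So $(\gamma,s,v)$ is uniform on $\mathcal G\times\Gamma\times S_i$, and hence $(\gamma',v)$ is uniform on $\mathcal G\times S_i$.

The family $\beta=(\beta_w)_w$ comes from $K-1$ independent sites, each conditioned on not being aligned. Its law does not depend on $i$. Moreover, $g$, $\gamma'$, $v$ and $\beta$ are independent.

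Put $o=g-t\gamma'p_{j_i}$ and $y=\gamma'^{-1}(F(X)-o)/t$. Then
$$X_w=o+t\gamma'p_{q(w)}+\beta_w,\qquad|\langle u,F(X)-g\rangle|=t\,|\langle v,y-p_{j_i}\rangle|.$$
As $\nu\to\infty$, the total variation distance between $\mathcal N(0,\nu^2I)$ and any fixed translate of it tends to $0$. Up to a vanishing error in total variation, we may therefore take $o\sim\mathcal N(0,\nu^2I)$ to be independent of $(\gamma',v,\beta)$. After this replacement, $y$ has the same law in all $b+1$ experiments and is independent of $v$.

Lemma 1(a) remains true if each absolute value is capped at $M^k$, because one capped term already contributes $1$. The capped error is bounded, so the replacement changes its expectation by $o(1)$. Writing $\mathbb E_i$ for the unconditional expectation in experiment $i$, we obtain
$$\liminf_{\nu\to\infty}\ \sum_{i=0}^b\mathbb E_i\min\big(|\langle u,F(X)-g\rangle|,\ M^kt\big)\ge\frac{\alpha t}{\sqrt2}.\tag{6}$$

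*Step 5: admissibility.* Say that a site $(i,\gamma)$ *touches* $u'\in W$ if some $\langle u',\gamma(p_j-p_{j'})\rangle$ is nonzero. Call the sites *good* if no vector of $W$ is touched by more than $\Lambda$ of them. By Lemma 1(c) and a union bound, they fail to be good with probability
$$\eta\le bD\,(K/M)^\Lambda.$$

Given the sites, $g$ and $u$, each experiment is an execution. Suppose that it is $W$-admissible whenever the sites are good. Then each term of (6) is at most $L(F,W)+\eta M^kt$. Since $D=2^kM^b$, we have $\eta\le\alpha/(5(b+1)M^k)$ as soon as
$$(M/K)^\Lambda\ge CM^{2b}.\tag{7}$$
In that case (6) gives
$$L(F,W)\ge\frac{\alpha t}{2(b+1)}\ge ct.$$
The same reasoning applies to $L_{\rm sg}$ if good sites give $W$-sub-Gaussian executions.

For the first claim, take $K=\lfloor M/2^m\rfloor\ge M/4^m$. The right side of (4) is at most $C/T_0^2$, which is below $1/2$ for large $T_0$. Condition (7) holds for some $\Lambda\le C\log T_0$. With good sites, the variance along any vector of $W$ is at most $2\Lambda\delta t^2$. We may therefore take
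$$t=(2\Lambda\delta)^{-1/2}\ge\frac{cT_0}{\sqrt{\log T_0}}.$$

For the second claim, take $K=\lfloor\sqrt M\rfloor$. The right side of (4) is at most $C/T_0$, and (7) holds for some $\Lambda\le C$. With good sites, the noise $Z$ along any vector of $W$ satisfies $|Z|\le\sqrt2\Lambda t$ and $\Pr(Z\ne0)\le\Lambda\delta$. Hence $\mathbb Ee^{Z^2}\le1+\Lambda\delta e^{2\Lambda^2t^2}$, which equals $2$ for
$$t^2=\frac{\log(1/(\Lambda\delta))}{2\Lambda^2}\ge c\log T_0.\qquad∎$$

**Lemma 3.** *For every $d\ge bD$, there is an explicit family $U$, consisting of two orthonormal bases of $\mathbb R^d$, with $L(U)\ge L(W)$ and $L_{\rm sg}(U)\ge L_{\rm sg}(W)$.*

*Proof.* Let $J:\mathbb R^D\to\mathbb R^d$ send $y$ to $(\langle v,y\rangle)_{v\in W}$, padded with zeros. Then $J^\top J=bI$. Hence $P=JJ^\top/b$ is an orthogonal projection, and $R=2P-I$ is symmetric and orthogonal. Let $U$ consist of the canonical basis and the columns of $R$.

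Since $RJ=J$, the vector $Jy$ has the same coordinates in both bases. So $J$ maps $W$-admissible executions to $U$-admissible ones, and likewise for sub-Gaussian executions.

Given a GAR $F'$ on $\mathbb R^d$, define $F(X)=J^\top F'(JX_1,\dots,JX_n)/b$. For $v\in W$, let $e_v$ be the corresponding canonical vector of $\mathbb R^d$. Then
$$\langle v,F-g\rangle=\langle e_v,P(F'-Jg)\rangle=\tfrac12\langle e_v,F'-Jg\rangle+\tfrac12\langle Re_v,F'-Jg\rangle.$$
The leeway of $F$ on $W$ is therefore at most that of $F'$ on $U$. ∎

**Proof of (i).** Let $M$ be the largest power of two with $b2^kM^b\le d$. Since $b2^k\le4^b$, we have $d^{1/b}/8\le M\le d^{1/b}$, and so $T/\sqrt8\le T_0\le T$. Lemmas 2 and 3 give the result.

**Proof of (ii).** Here $b=2$ and $k=1$, and we take $M$ with $d=2M^2=D$. The family $W$ already consists of two bases. The vector of $\mathcal B_0$ with labels $(\ell_1,s,x_1)$ and the vector of $\mathcal B_1$ with labels $(\theta,x_0,s')$ have inner product
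$$\frac{(-1)^{\theta\ell_1+s\cdot x_0+s'\cdot x_1}}{\sqrt d}.$$
This is the Walsh–Hadamard matrix of order $d$. Lemma 2 applies with $T/2\le T_0\le T$. ∎

## V. Concluding Remarks

**The number of workers.** Theorems 1 and 2 together show that, for a fixed Byzantine fraction below $1/2$, every pair of bases can be protected with bounded leeway if and only if $n=\Omega(\log d)$. For $n\le c\log d$, the optimal leeway for the worst pair is $d^{\Theta(1/n)}$ under bounded variances and $\Theta(\sqrt{(\log d)/n})$ under sub-Gaussian coordinates. In the setting $n=4f+3$ of Bulyan and multi-Bulyan, we can take $\varepsilon=1/7$, so all constants are absolute.

**Rotations and linear constraints.** A Hadamard transform with random signs is a common fast substitute for a random rotation [5]. For strong resilience with $n\le3f$, the substitution fails. Changing the signs of the canonical vectors does not change $L(U)$, so Theorem 2(ii) holds for every choice of signs, while Theorem 1(iii) holds for most rotations.

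The obstruction also appears with a single basis if the output must satisfy linear constraints. Suppose that the gradients are known to lie in the range of the map $J$ of Lemma 3, and that the output must lie there too. Its errors in the two bases then coincide, so the bounds of Theorem 2(i) hold for the canonical coordinates alone.

**What remains open.** For the worst pair, our two exponents differ by the factor $b$. This is a constant when $f$ is proportional to $n$, but it is $n-1$ when $f=1$. For the Walsh–Hadamard pair, we have no lower bound when $n>3f$.

Our lower bounds are asymptotic and concern the expected error of one step. Their noise has bounded variance in every protected direction but is correlated across coordinates, and we do not know the optimal leeway under the stronger assumption $\operatorname{Cov}(G)\preceq I$. Finally, SlabFit runs in polynomial time, far from the $O(d)$ cost sought in [3]. Can its leeway be matched in nearly linear time when the change of basis is a fast transform?

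## References

[1] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. NeurIPS, 2017.

[2] E. M. El Mhamdi, R. Guerraoui, S. Rouault. The hidden vulnerability of distributed learning in Byzantium. ICML, 2018.

[3] E.-M. El-Mhamdi, R. Guerraoui, S. Rouault. Fast and robust distributed learning in high dimension. arXiv:1905.04374.

[4] D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. ICML, 2018.

[5] A. T. Suresh, F. X. Yu, S. Kumar, H. B. McMahan. Distributed mean estimation with limited communication. ICML, 2017.

[6] N. Vyas et al. SOAP: Improving and stabilizing Shampoo using Adam. arXiv:2409.11321.

[7] H. Mendes, M. Herlihy. Multidimensional approximate agreement in Byzantine asynchronous systems. STOC, 2013.

[8] N. H. Vaidya, V. K. Garg. Byzantine vector consensus in complete graphs. PODC, 2013.

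[9] M. Cambus, D. Melnyk. Centroid approximation with multidimensional approximate agreement protocols. arXiv:2306.12741.

[10] Z. Xiang, N. H. Vaidya. Relaxed Byzantine vector consensus. arXiv:1601.08067.

[11] M. Cambus, D. Melnyk, T. Milentijević, S. Schmid. Practical validity conditions for Byzantine-tolerant federated learning. arXiv:2605.15887.

[12] G. Lugosi, S. Mendelson. Near-optimal mean estimators with respect to general norms. Probab. Theory Related Fields 175, 2019.

[13] S. Minsker. Uniform bounds for robust mean estimators. arXiv:1812.03523.

[14] V. Iverson, G. Kamath, A. Mouzakis, A. Smith. Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860.

[15] M. Elad, A. M. Bruckstein. A generalized uncertainty principle and sparse representation in pairs of bases. IEEE Trans. Inform. Theory 48, 2002.

[16] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat. 41, 1977.

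[17] S. J. Szarek. On Kashin's almost Euclidean orthogonal decomposition of $\ell_1^n$. Bull. Acad. Polon. Sci. 26, 1978.

[18] D. L. Donoho, P. B. Stark. Uncertainty principles and signal recovery. SIAM J. Appl. Math. 49, 1989.
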